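\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{\it Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\on}{I_{\{t<T-\delta\}}}
\newenvironment{pf}{\noindent{Proof}\quad}{\hfill$\square$\medskip}

\begin{document}

\title{Regularization by anticipation for McKean-Vlasov equations on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
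\maketitle

\begin{abstract}
We study McKean-Vlasov stochastic differential equations (SDE) on the torus whose coefficients depend on the law $P_{X(t+\delta)}$ of the future state, and are smooth in space and nondegenerate. We show that anticipation regularizes such equations. Suppose that the coefficients stay in a compact family during an arbitrarily short final period. Before that period they may be arbitrary continuous functions of the smooth density, with any growth and any loss of derivatives. Then a strong solution exists for every $\delta>0$, every finite horizon $T$ and every initial law. The condition on the final period cannot be dropped.

For bounded Lipschitz time-homogeneous coefficients and \emph{large} $\delta$, we count the solutions, uniformly in $T$. There is exactly one if the interaction stops at time $T-\delta$. If it does not stop, there is exactly one for each stationary law of the classical equation, provided these laws are nondegenerate.

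Finally, let the noise be additive and let the drift be the convolution with any distribution of mean zero, stopped at $T-\delta$. The system of $N$ particles driven by their common forecast is well posed without any cutoff. For large $\delta$ or weak coupling, it satisfies propagation of chaos with bias and mean square error $O(1/N)$, uniformly in time.
\end{abstract}

\section{Introduction}

The solvability of the McKean-Vlasov equation
\[
dX(t)=b(t,X(t),P_{X(t)})dt+\sigma(t,X(t),P_{X(t)})dB(t)
\]
with a singular dependence on the law has been studied by many authors. We refer to R\"ockner and Zhang \cite{RZ} for integrable kernels, to Chaudru de Raynal, Jabir and Menozzi \cite{CJM} for distributional kernels, and to Barbu and R\"ockner \cite{BR} for coefficients depending on the value of the density. All such results restrict the size, the sign or the order of the interaction, and they have to. The Keller-Segel equation, which blows up, is of this form, and so is the backward heat equation.

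Agram \cite{Agram} introduced the equation with anticipating law
\begin{equation}
\left\{
\begin{array}{ll}
dX(t) & =b(t,X(t),P_{X(t+\delta)})dt+\sigma(t,X(t),P_{X(t+\delta)})dB(t),\quad t\in[0,T],\\
X(0) & =\xi,\\
X(t) & =X(T),\quad t\geq T.
\end{array}
\right. \label{eq}
\end{equation}
She proved existence and uniqueness for Lipschitz coefficients and small $\delta$, and then studied the optimal control of (\ref{eq}). In that approach anticipation is a perturbation, which has to be kept small.

Our purpose is to show that, with nondegenerate noise, anticipation removes the obstructions to existence. We work on the torus, with coefficients that are smooth in $x$. The main result is Theorem \ref{main}:

\begin{quote}
\emph{Assume that on some interval $[T-\eta,T]$ the coefficients are uniformly elliptic and bounded with all their space derivatives, uniformly in the law. On $[0,T-\eta)$ let $(b,\sigma)$ be any continuous map from smooth positive densities to smooth nondegenerate coefficients. Then (\ref{eq}) has a strong solution for every $\delta>0$ and every initial law.}
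\end{quote}

No growth, sign, smallness or order condition is imposed before $T-\eta$. The reason is that parabolic smoothing is local in time. The law at time $t$ can be estimated from the coefficients on $[t-\delta/2,t]$ alone, and these depend only on laws at later times. So the process runs forward, but the a priori estimates run backward, and they are not circular. The final period is needed to start them (Proposition \ref{need}).

Uniqueness can fail (Example \ref{kur}), but it returns when $\delta$ is large. Let the interaction be time-homogeneous and stop at $T-\delta$. For locally Lipschitz coefficients of any order we prove uniqueness when $\delta$ is large and $T/\delta$ is bounded (Theorem \ref{uniq}). For bounded Lipschitz coefficients no restriction on $T$ is needed. For such coefficients we also treat the interaction that acts up to time $T$, as in \cite{Agram}. If the stationary laws of the classical equation are nondegenerate and $\delta$ is large, then (\ref{eq}) has exactly one solution for each of them, stable or not, whatever the initial law (Theorem \ref{count}).

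We then take additive noise and the drift $K*P_{X(t+\delta)}$, stopped at $T-\delta$, where $K$ is any distribution of mean zero. We obtain an explicit condition for uniqueness, independent of $T$, which holds for large $\delta$ and for weak coupling (Theorem \ref{kernel}). If $\dv K=0$, a solution exists on $[0,\infty)$ for every $\delta>0$, with no final period at all (Theorem \ref{incomp}). In the associated particle system the future law is replaced by the forecast $\E[\mu^N_{t+\delta}|\F_t]$ of the empirical measure. On a finite horizon this system is well posed for all $K$, $N$ and $\delta$ (Theorem \ref{part}). Under the explicit condition it satisfies propagation of chaos with mean square error $O(1/N)$, uniformly in time (Theorem \ref{chaos}).

Abstract anticipating equations with Lipschitz nonlinearities were solved on short horizons by Kolokoltsov and Troeva \cite{KT}, and global existence under growth conditions is due to Kolokoltsov and Yang \cite{KY}. Dynamics driven by forecasts appear in \O ksendal and Sulem \cite{OS} and, in physics, in Raulin-Foissac and Nicolas \cite{RN}. The closest idea to our main result that we know is regularization by \emph{delay}; see Amann \cite{Amann} and Bessaih, Garrido-Atienza and Schmalfu\ss\ \cite{BGS}. An equation with a fixed delay is solved step by step from a regular prescribed history. Equation (\ref{eq}) cannot be solved in this way, and its initial law may be a Dirac mass.

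For $\delta=0$, propagation of chaos is known for restricted classes of singular kernels; see Jabin and Wang \cite{JW} and Cazacu, Richard and Toma\v{s}evi\'c \cite{CRT}. Uniform in time weak errors of order $1/N$ on the torus were obtained by Delarue and Tse \cite{DT}; see also \cite{Fourier} for a Fourier method. The Fourier norms that we use are of the type introduced in \cite{DR,LS,LL} and applied to mean field games by Ambrose \cite{Ambrose}. Our backward construction of the particle system follows the scheme of Delarue \cite{Delarue} for nondegenerate forward-backward SDEs. We do not treat the control problem of \cite{Agram} or the limit $\delta\to0$.

Section 2 contains notation and linear estimates. Section 3 proves the existence theorem, and Section 4 deals with large anticipation. Sections 5 and 6 are devoted to convolution kernels and to the particle system. The linear estimates are proved in the Appendix.

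\section{Framework}

Let $\T=\R^d/(2\pi\mathbb{Z})^d$ carry the normalized Lebesgue measure. We identify a measure with its density when it has one, and write $\hat f(p)=\int e^{-ip\cdot x}f$ for $p\in\mathbb{Z}^d$. Let $(\Omega,\F,(\F_t),P)$ carry a $d$-dimensional Brownian motion $B$ and an $\F_0$-measurable random variable $\xi$ with values in $\T$. We use the following spaces.

\begin{itemize}
\item $H^k$, $k\in\mathbb{Z}$, is the $L^2$-Sobolev space on $\T$. The space $H^d$ embeds in $C(\T)$, and the finite measures embed in $H^{-d}$.

\item $\D$ is the set of smooth, strictly positive probability densities, with the $C^\infty$ topology. For a sequence $R=(R_k)_{k\ge0}$ of numbers $\geq1$,
\[
\D_R=\{\rho\in\D:\ \rho\geq1/R_0,\ \|\rho\|_{C^k}\leq R_k\text{ for all }k\}
\]
is a compact convex set containing the constant $1$.

\item $\A$ is the set of pairs $\alpha=(b,\sigma)\in C^\infty(\T;\R^d\times\R^{d\times d})$ such that $\sigma(x)$ is invertible for every $x$, with the $C^\infty$ topology. We put
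\[
L^\alpha\varphi=b\cdot\nabla\varphi+\tfrac12\operatorname{Tr}(\sigma\sigma^{\top}D^2\varphi).
\]
A subset of $\A$ lies in a compact subset of $\A$ exactly when it is bounded in every $C^k$ and uniformly elliptic.
\end{itemize}

Let $\K\subset\A$ be compact and let $t\mapsto\alpha_t\in\K$ be Borel. The SDE with coefficients $\alpha_t$ has a unique strong solution. Its laws evolve by the solution operator $U(t,s)$ of the equation $\partial_t\rho=(L^{\alpha_t})^*\rho$.

\begin{lemma}\label{lin}
The following statements hold with constants that depend on $(\alpha_t)$ only through $\K$.

(i) For every $h>0$ there is $R=R(\K,h)$ such that $U(t,s)\mu\in\D_R$ for every probability measure $\mu$, whenever $t-s\geq h$.

(ii) There is $\lambda>0$ such that, for all integers $k\geq l$ and all $g\in H^l$ of mean zero,
\[
\|U(t,s)g\|_{H^k}\leq C_{k,l}\big(1+(t-s)^{-(k-l)/2}\big)e^{-\lambda(t-s)}\|g\|_{H^l}.
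\]
\end{lemma}

\begin{pf}
These facts are classical. A proof is given in the Appendix.
\end{pf}

Suppose that $\rho$ and $\rho'$ solve the linear equations with coefficients $\alpha_t,\alpha_t'\in\K$. Then $w=\rho-\rho'$ satisfies Duhamel's formula
\begin{equation}
w_t=U(t,s)w_s+\int_s^tU(t,r)(L^{\alpha_r}-L^{\alpha_r'})^*\rho_r'\,dr. \label{duh}
\end{equation}
The source term has mean zero. For $\alpha,\alpha'\in\K$ and $k\geq0$, we have
\begin{equation}
\begin{array}{ll}
\|(L^\alpha-L^{\alpha'})^*z\|_{H^{-d-2}} & \leq C\|\alpha-\alpha'\|_{C^0}\|z\|_{TV},\\[3pt]
\|(L^\alpha-L^{\alpha'})^*z\|_{H^{k}} & \leq C_k\|\alpha-\alpha'\|_{C^{k+2}}\|z\|_{H^{k+2}}.
\end{array}\label{src}
\end{equation}

\section{Solvability of the anticipated equation with singular coefficients}

We consider (\ref{eq}) with $0<\delta\leq T<\infty$; a larger $\delta$ gives the same equation as $\delta=T$. We write
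\[
F(t,\rho)=(b(t,\cdot,\rho),\sigma(t,\cdot,\rho)).
\]

\textbf{Assumptions (H.1)}

The map $F:[0,T]\times\D\to\A$ is Borel in $t$ and continuous in $\rho$. For every $R$, the set $F([0,T]\times\D_R)$ lies in a compact subset of $\A$.\medskip

\textbf{Assumptions (H.2)}

For some $\eta\in(0,T]$, the set $F([T-\eta,T]\times\D)$ lies in a compact subset of $\A$.\medskip

Since $\D_R$ is compact, (H.1) holds for every continuous $F$. Both assumptions hold if $F(t,\cdot)$ equals a continuous map $G:\D\to\A$ for $t<T-\eta$ and a fixed element of $\A$ for $t\geq T-\eta$.

\begin{definition}
A solution of (\ref{eq}) is a continuous adapted process $X$ such that $P_{X(t)}\in\D$ for $t\geq\delta$ and (\ref{eq}) holds.
\end{definition}

\begin{theorem}[Regularization by anticipation]\label{main}
Assume (H.1) and (H.2). For every $\delta\in(0,T]$ and every $\xi$, equation (\ref{eq}) has a solution. Moreover, there is a compact set $\K\subset\A$, independent of $\xi$, such that every solution satisfies
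\[
F(t,P_{X(t+\delta)})\in\K,\quad t\in[0,T].
\]
In particular, every solution is adapted to the filtration of $(\xi,B)$, and $P_{X(t)}\in\D$ for all $t>0$.
\end{theorem}

\begin{pf}
Choose an integer $n$ with $h:=T/n\leq\min(\eta,\delta/2)$, and put $I_j=[T-jh,T]$ for $0\leq j\leq n$. Let $\K_0$ be a compact set as in (H.2). Define recursively $R^j=R(\K_j,h)$, and let $\K_{j+1}$ be a compact set containing $F([0,T]\times\D_{R^j})$. We have two implications.

\begin{enumerate}
\item[(a)] Let $j\leq n-1$. If a process solves on $I_{j+1}$ an SDE with coefficients in $\K_j$, then its law at every $t\in I_j$ belongs to $\D_{R^j}$. This is Lemma \ref{lin}(i) on $[t-h,t]$. It needs no information on the process before time $t-h$.

\item[(b)] Let $j\leq n-2$. If $\rho_t\in\D_{R^j}$ for $t\in I_j$, then $F(t,\rho_{(t+\delta)\wedge T})\in\K_{j+1}$ for $t\in I_{j+2}$. Indeed, $\delta\geq2h$ gives $(t+\delta)\wedge T\in I_j$.
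\end{enumerate}

By (H.2), the coefficients of any solution belong to $\K_0$ on $I_1$. Applying (a) and (b) in turn, we find that they belong to $\K_j$ on $I_{j+1}$ for all $j\leq n-1$. This proves the a priori bound, with $\K=\K_{n-1}$.

For existence, consider the following subset of the Fr\'echet space $C([h,T];C^\infty(\T))$:
\[
\mathcal{C}=\{\rho:\ \rho_t\in\D_{R^j}\text{ for all }t\in I_j\text{ and }0\leq j\leq n-1\}.
\]
It is nonempty, closed and convex. For $\rho\in\mathcal{C}$, let $X^\rho$ be the solution, started from $\xi$, of the SDE with coefficients $\alpha^\rho_t=F(t,\rho_{(t+\delta)\wedge T})$, $t\in[0,T]$. Put $\Psi(\rho)_t=P_{X^\rho(t)}$ for $t\in[h,T]$.

By (H.2) and (b), $\alpha^\rho_t\in\K_j$ on $I_{j+1}$ for all $j\leq n-1$. By (a), $\Psi(\rho)_t\in\D_{R^j}$ on $I_j$. The Fokker-Planck equation then bounds $\partial_t\Psi(\rho)$ on $[h,T]$ in every $C^k$, uniformly in $\rho$. Hence $\Psi(\mathcal{C})\subset\mathcal{C}$, and $\Psi(\mathcal{C})$ is relatively compact by the Arzel\`a-Ascoli theorem.

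If $\rho^m\to\rho$ in $\mathcal{C}$, then $\alpha_t^{\rho^m}\to\alpha_t^\rho$ in $\K$ for every $t$. By the stability of Lipschitz SDEs, $\Psi(\rho^m)_t\to\Psi(\rho)_t$ weakly. By relative compactness the convergence holds in $\mathcal{C}$, so $\Psi$ is continuous. The Schauder-Tychonoff theorem gives a fixed point $\rho$, and $X^\rho$ solves (\ref{eq}).
\end{pf}

\begin{example}\label{ex}
Each of the following maps $G=(b,\sigma)$ may be used before time $T-\eta$.
\begin{enumerate}
\item $b=K*\rho$ and $\sigma=\sqrt2\,\mathrm{Id}$, where $K$ is any $\R^d$-valued distribution. This includes attractive Coulomb and Riesz forces of any strength in any dimension, and all derivatives of the Dirac mass.

\item $b$ and $\sigma$ are smooth functions of $(x,\rho(x),\nabla\rho(x),\dots,\nabla^m\rho(x))$, defined for $\rho(x)>0$, with $\sigma$ invertible. For instance, $\sigma=\rho(x)^{a}\,\mathrm{Id}$ with any $a\in\R$.

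\item $b=(\nabla\rho+J(\rho))/\rho$ and $\sigma=\sqrt2\,\mathrm{Id}$, where $J:\D\to C^\infty(\T;\R^d)$ is continuous. For $\delta=0$ this gives the arbitrary continuity equation $\partial_t\rho+\dv J(\rho)=0$. The choice $J(\rho)=\nabla\rho$ gives the backward heat equation.
\end{enumerate}
\end{example}

The next result shows that (H.2) cannot be removed.

\begin{proposition}\label{need}
Let $b(t,x,\rho)=\nabla\log\rho(x)$ and $\sigma=\sqrt2\,\mathrm{Id}$ on all of $[0,T]$. Then (H.1) holds, but (\ref{eq}) has no solution for any $\delta>0$ unless $P_\xi\in\D$.
\end{proposition}

\begin{pf}
Let $X$ be a solution and put $\pi=P_{X(T)}\in\D$. On $[T-\delta,T]$ the generator is $\Delta+\nabla\log\pi\cdot\nabla$. It is self-adjoint in $L^2(\pi)$, and its eigenfunctions are smooth and span a dense subspace of $C(\T)$. If $\varphi$ is a nonconstant eigenfunction with eigenvalue $-\ell$, then
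\[
0=\int\varphi\,d\pi=\E[\varphi(X(T))]=e^{-\ell(T-t)}\E[\varphi(X(t))],\quad t\in[T-\delta,T].
\]
Thus $P_{X(t)}=\pi$ on $[T-\delta,T]$. The generator is therefore the same on $[(T-2\delta)^+,T]$. Repeating the argument gives $P_\xi=\pi$.
\end{pf}

\section{The number of solutions for large anticipation}

Let $G:\D\to\A$ be continuous and let $\alpha\in\A$. We first let the interaction act only as long as $t+\delta$ lies before the horizon:
\begin{equation}
F(t,\rho)=G(\rho)\text{ for }t<T-\delta,\qquad F(t,\rho)=\alpha\text{ for }t\geq T-\delta. \label{stop}
\end{equation}
Theorem \ref{main} gives a solution. Two solutions with the same $\xi$ and the same coefficients $F(t,P_{X(t+\delta)})$ are indistinguishable, so it is enough to compare coefficients.

\subsection{Coefficients of arbitrary order}

\textbf{Assumptions (H.3)}

For every $R$ and $k$ there are an integer $m\geq0$ and a constant $C$ such that
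\[
\|G(\rho)-G(\rho')\|_{C^k}\leq C\|\rho-\rho'\|_{H^m},\quad\rho,\rho'\in\D_R.
\]
This holds in the first two cases of Example \ref{ex}.

\begin{theorem}\label{uniq}
Assume (\ref{stop}) and (H.3). For every integer $n\geq1$ there is $\delta_n$ such that (\ref{eq}) has a unique solution for every $\xi$, whenever $\delta\geq\delta_n$ and $\delta\leq T\leq n\delta$.
\end{theorem}

\begin{pf}
Let $\delta\geq3$. In the proof of Theorem \ref{main}, take $\lceil2T/\delta\rceil\leq2n$ steps. Then $h\geq\delta/3\geq1$, so we may use $R(\K_j,1)$ in place of $R(\K_j,h)$. Hence the coefficients of all solutions lie in a compact set $\K$ that depends only on $G$, $\alpha$ and $n$. Their laws at times $t\geq1$ lie in $\D_{R(\K,1)}$. The constants below are therefore independent of $\delta$, $T$ and $\xi$.

Take two solutions with coefficients $\alpha_t,\alpha_t'$, and let $w$ be the difference of their laws. Put
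\[
Y=\sup_{t\leq T}\|w_t\|_{H^{-d-2}},\qquad M_k(s)=\sup_{r\geq s}\|\alpha_r-\alpha_r'\|_{C^k},
\]
so that $M_k(s)=0$ for $s\geq T-\delta$. Formula (\ref{duh}) with $s=0$, together with (\ref{src}) and Lemma \ref{lin}(ii), gives $Y\leq CM_0(0)$.

For $r<T-\delta$, apply (H.3) and then (\ref{duh}) on $[r+\delta/2,r+\delta]$:
\[
\|\alpha_r-\alpha_r'\|_{C^k}\leq C_k\|w_{r+\delta}\|_{H^m}\leq C_ke^{-\lambda\delta/2}Y+C_kM_{m+2}(r+\delta/2).
\]
Thus for every $k$ there is $k'$ such that
\[
M_k(s)\leq C_ke^{-\lambda\delta/2}Y+C_kM_{k'}(s+\delta/2),\quad s\geq0.
\]
After $2n$ iterations the last term vanishes, and we obtain
\[
M_0(0)\leq Ce^{-\lambda\delta/2}Y\leq C'e^{-\lambda\delta/2}M_0(0).
\]
For large $\delta$ this forces $M_0(0)=0$.
\end{pf}

\subsection{Bounded Lipschitz coefficients}

Let $\mathcal{O}$ be the set of continuous, strictly positive probability densities, with the uniform norm. It is open in the affine space of continuous functions of mean one.\medskip

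\textbf{Assumptions (H.4)}

The map $G$ is defined on $\mathcal{O}$ and takes its values in a compact set $\K\subset\A$. For every $a>0$ there is $C$ such that
\[
\|G(\rho)-G(\rho')\|_{C^{d+2}}\leq C\|\rho-\rho'\|_\infty\quad\text{whenever }\rho,\rho'\geq a.
\]

The last inequality holds if $G$ is Lipschitz from the Wasserstein distance $W_2$ to $C^{d+2}$. Indeed, the Benamou-Brenier formula along the segment from $\rho$ to $\rho'$ gives $W_2(\rho,\rho')\leq Ca^{-1/2}\|\rho-\rho'\|_{H^{-1}}$.

By Lemma \ref{lin}, the diffusion with constant in time coefficients $\alpha\in\K$ has a unique invariant law $\Pi(\alpha)$, which lies in $\D_R$ with $R=R(\K,1)$. The stationary laws of the classical equation ($\delta=0$) are the fixed points of $\Gamma=\Pi\circ G$ in $\mathcal{O}$. We call a stationary law $\pi$ \emph{nondegenerate} if $\Gamma$ is of class $C^1$ near $\pi$ and $\mathrm{Id}-D\Gamma(\pi)$ is invertible on the continuous functions of mean zero. No dynamical stability is required.

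\begin{theorem}\label{count}
Assume (H.4).

(i) There is $\delta_*$ such that, for all $T\geq\delta\geq\delta_*$, all $\alpha\in\K$ and all $\xi$, equation (\ref{eq}) with the coefficients (\ref{stop}) has a unique solution.

(ii) Suppose that all stationary laws are nondegenerate. Then they form a finite nonempty set $\{\pi_1,\dots,\pi_n\}$. There are $\delta_{**},C,\lambda>0$ such that, for all $T\geq\delta\geq\delta_{**}$ and all $\xi$, equation (\ref{eq}) with $F(t,\rho)=G(\rho)$ on all of $[0,T]$ has exactly $n$ solutions $X^1,\dots,X^n$. They satisfy
\[
\|P_{X^j(T)}-\pi_j\|_\infty\leq Ce^{-\lambda\delta}.
\]
\end{theorem}

\begin{pf}
Let $\delta\geq2$. All constants are independent of $\delta$, $T$ and $\xi$.

(i) Take two solutions of (\ref{eq}), (\ref{stop}) with the same $\xi$ and with final coefficients $\alpha,\alpha'\in\K$. Let $w$ be the difference of their laws, and let $\varepsilon(r)$ be the $C^{d+2}$-distance between their coefficients at time $r$. For $r\geq T-\delta$ it equals $\bar\varepsilon:=\|\alpha-\alpha'\|_{C^{d+2}}$. By (\ref{duh}), (\ref{src}) and Lemma \ref{lin},
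\begin{equation}
\|w_t\|_{H^{-d-2}}+I_{\{t\geq2\}}\|w_t\|_{H^d}\leq C\int_0^te^{-\lambda(t-r)}\varepsilon(r)dr. \label{mem}
\end{equation}
For the $H^d$-norm we have used the first line of (\ref{src}) when $r\leq1$ and the second when $r>1$.

Put $Z=\sup_{r<T-\delta}e^{-\lambda(T-\delta-r)/2}\varepsilon(r)$, with $Z=0$ if $T=\delta$. For $r<T-\delta$, (H.4) and (\ref{mem}) give
\[
\varepsilon(r)\leq C\|w_{r+\delta}\|_\infty\leq CZe^{\lambda(T-2\delta-r)/2}+C\bar\varepsilon.
\]
Hence $Z\leq Ce^{-\lambda\delta/2}Z+C\bar\varepsilon$, and so $Z\leq C\bar\varepsilon$ for large $\delta$. Taking $\alpha=\alpha'$ proves (i). For general $\alpha,\alpha'$, (\ref{mem}) also gives
\begin{equation}
\|w_{T-\delta}\|_{H^{-d-2}}\leq C\bar\varepsilon. \label{start}
\end{equation}

(ii) Apply (\ref{duh}) to the constant flows $\Pi(\alpha)$ and $\Pi(\alpha')$, and let $t-s\to\infty$. We get
\begin{equation}
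\|\Pi(\alpha)-\Pi(\alpha')\|_{H^d}\leq C\bar\varepsilon. \label{inv}
\end{equation}
So $\Gamma:\mathcal{O}\to\D_R$ is continuous, and its fixed points form a compact set, which is nonempty by Schauder's theorem. Nondegenerate fixed points are isolated, so this set is finite.

Let $\rho^\alpha$ be the flow of laws of the solution in (i), and put
\[
z^\alpha_s=\rho^\alpha_{T-\delta+s}-\Pi(\alpha),\quad0\leq s\leq\delta.
\]
This is a solution of mean zero of the linear equation with coefficients $\alpha$. Hence $\|z^\alpha_s\|_{TV}\leq2$ for all $s$, and $\|z^\alpha_s\|_{H^{d+2}}\leq Ce^{-\lambda s}$ for $s\geq1$. Apply (\ref{duh}) to $z^\alpha-z^{\alpha'}$ on $[0,\delta]$. The initial value is controlled by (\ref{start}) and (\ref{inv}), and the source by (\ref{src}). We obtain
\[
\|z^\alpha_\delta-z^{\alpha'}_\delta\|_{H^d}\leq Ce^{-\lambda\delta}\bar\varepsilon+C\bar\varepsilon\int_0^\delta e^{-\lambda(\delta-s)}e^{-\lambda s}ds\leq C\delta e^{-\lambda\delta}\bar\varepsilon.
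\]
Therefore $\Theta(\rho):=z_\delta^{G(\rho)}$ satisfies $\|\Theta(\rho)\|_\infty\leq Ce^{-\lambda\delta}$. Its Lipschitz constant on $\{\rho\geq1/(2R_0)\}$ is at most $C\delta e^{-\lambda\delta}$.

A solution of (\ref{eq}) with $F=G$ and terminal law $\rho$ has the coefficients $G(\rho)$ on $[T-\delta,T]$. So it is the solution of (i) with $\alpha=G(\rho)$. It follows that $X\mapsto P_{X(T)}$ is a bijection from the set of solutions onto the set of $\rho\in\mathcal{O}$ such that
\begin{equation}
\rho=\rho_T^{G(\rho)}=\Gamma(\rho)+\Theta(\rho). \label{fix}
\end{equation}
Put $Q_j=(\mathrm{Id}-D\Gamma(\pi_j))^{-1}$. Choose disjoint closed balls $V_j\subset\{\rho\geq1/(2R_0)\}$, centred at $\pi_j$, on which $\rho\mapsto\rho-Q_j(\rho-\Gamma(\rho))$ has Lipschitz constant at most $1/4$. For large $\delta$, the map
\[
\rho\mapsto\rho-Q_j(\rho-\Gamma(\rho)-\Theta(\rho))
\]
sends $V_j$ into itself and has Lipschitz constant at most $1/2$. So (\ref{fix}) has exactly one solution in $V_j$, at distance at most $Ce^{-\lambda\delta}$ from $\pi_j$.

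Finally, every solution of (\ref{fix}) lies in the compact set $\D_R$. On $\D_R\setminus\bigcup_jV_j$, the function $\|\rho-\Gamma(\rho)\|_\infty$ has a positive lower bound. Hence there is no other solution when $\delta$ is large.
\end{pf}

\section{Interaction through a distribution}

From now on, $K$ is an $\R^d$-valued distribution on $\T$ with $\hat K(0)=0$. We study
\begin{equation}
dX(t)=\on(K*P_{X(t+\delta)})(X(t))dt+\sqrt2\,dB(t),\qquad X(0)=\xi, \label{conv}
\end{equation}
for $\delta\leq T\leq\infty$. For finite $T$ this is a case of (\ref{stop}). For $T=\infty$ the interaction never stops. We write $\rho_t=P_{X(t)}$ and $\beta_t=\on K*\rho_{t+\delta}$.

For an integer vector $q$, let $|q|$ be its $\ell^1$-norm and $|q|_2$ its Euclidean norm. We shall use repeatedly that $|q|\leq|q|_2^2$. Fourier coefficients of vector fields are measured in the maximum norm. Since $\hat K$ has polynomial growth,
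\[
S(\theta)=\sum_{p\neq0}|\hat K(p)|e^{-\theta|p|}
\]
is finite and continuous for $\theta>0$, and tends to $0$ as $\theta\to\infty$.

\subsection{An explicit condition for uniqueness}

\textbf{Assumptions (H.5)}

There is $c\in(0,1)$ such that $2S(c\delta)<1-c$.\medskip

For every $K$, this holds when $\delta$ is large. For every $K$ and $\delta$, it holds after $K$ is multiplied by a small constant. Given $c\in(0,1)$, we put
\[
[f]_s=\sup_{t\geq s,\ q\in\mathbb{Z}^d}e^{c|q|(t-s)}|\hat f_t(q)|,\qquad A(s)=\sup_{t\geq s}\sum_p|\hat\beta_t(p)|e^{c|p|(t-s)},
\]
where $t$ runs up to the horizon.

\begin{lemma}\label{four}
Suppose that $A(s)\leq A<1-c$ and $[f]_s<\infty$. Let $w$ be a weakly continuous, bounded family of signed measures solving $\partial_tw=\Delta w-\dv(\beta w)-\dv f$ for $t\geq s$. Then
\[
[w]_s\leq\max\Big\{\sup_q|\hat w_s(q)|,\ \frac{[f]_s}{1-c-A}\Big\}.
\]
\end{lemma}

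\begin{pf}
The Fourier coefficients of $w$ form a fixed point of the affine map
\[
\widehat{\Lambda y}_t(q)=e^{-|q|_2^2(t-s)}\hat w_s(q)-i\int_s^te^{-|q|_2^2(t-r)}q\cdot\Big(\sum_p\hat\beta_r(p)\hat y_r(q-p)+\hat f_r(q)\Big)dr.
\]
Put $a_q=|q|_2^2-c|q|\geq(1-c)|q|$. Since $|q|\leq|p|+|q-p|$,
\[
e^{c|q|(t-s)}|\widehat{\Lambda y}_t(q)|\leq e^{-a_q(t-s)}|\hat w_s(q)|+(1-e^{-a_q(t-s)})\frac{A[y]_s+[f]_s}{1-c}.
\]
So $\Lambda$ preserves the ball of the stated radius for $[\cdot]_s$. By the same computation it is a contraction there, with ratio $A/(1-c)$. It is also a contraction for the unweighted supremum norm. Its fixed point in the ball is therefore $w$.
\end{pf}

\begin{remark}\label{limit}
Suppose that the drifts of solutions with horizons $T_j\to\infty$ are bounded in every $C^k$, uniformly in $t$ and $j$. By Lemma \ref{lin}(i) and the Arzel\`a-Ascoli theorem, a subsequence of their laws converges in $C^\infty$, locally uniformly in $t>0$. By the stability of Lipschitz SDEs, the limit is the flow of laws of a solution with $T=\infty$.
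\end{remark}

\begin{theorem}\label{kernel}
Assume (H.5). For every finite $T$ and every $\xi$, equation (\ref{conv}) has a unique solution, and
\begin{equation}
|\hat\rho_t(q)|\leq e^{-c|q|t}\quad\text{for all }t\leq T\text{ and }q\in\mathbb{Z}^d. \label{decay}
\end{equation}
For $T=\infty$ there is exactly one solution satisfying (\ref{decay}). Its laws are the limits of those of the finite horizon solutions.
\end{theorem}

\begin{pf}
Let $T<\infty$ and take any solution; one exists by Theorem \ref{main}. Choose $h\in(0,\delta)$ with $S(c(\delta-h))<1-c$. We have $A(T-\delta)=0$. If $A(s)<1-c$, Lemma \ref{four} gives $[\rho]_s\leq1$. Then $|\hat\beta_t(p)|\leq|\hat K(p)|e^{-c|p|(t+\delta-s)}$ for $t\geq(s-h)^+$, and so
\[
A((s-h)^+)\leq S(c(\delta-h))<1-c.
\]
After finitely many steps we reach $A(0)<1-c$. This gives (\ref{decay}), which in turn gives $A(0)\leq S(c\delta)$.

Now let $T\leq\infty$ and let $\rho$ come from a solution satisfying (\ref{decay}). Let $m$ be a flow of probability measures with $m_0=\rho_0$, $[m]_0\leq1$ and
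\begin{equation}
\partial_tm=\Delta m-\dv(\beta^mm)-\dv f,\qquad\beta^m_t=\on K*m_{t+\delta}. \label{pert}
\end{equation}
The difference $w=m-\rho$ solves the equation of Lemma \ref{four} with the source $f+(\beta^m-\beta)m$. Since
\[
\sum_p|\hat K(p)||\hat w_{t+\delta}(p)||\hat m_t(q-p)|\leq S(c\delta)[w]_0e^{-c|q|t},
\]
we get $(1-c-S(c\delta))[w]_0\leq[f]_0+S(c\delta)[w]_0$. As $[w]_0\leq2$, it follows that
\begin{equation}
[m-\rho]_0\leq\frac{[f]_0}{1-c-2S(c\delta)}. \label{stab}
\end{equation}
With $f=0$ this proves both uniqueness statements. Existence and convergence for $T=\infty$ follow from Remark \ref{limit}, because $|\hat\beta_t(p)|\leq|\hat K(p)|e^{-c|p|\delta}$ for every horizon.
\end{pf}

For the Kuramoto model, condition (H.5) is sharp up to a constant factor in the coupling when $\delta>1$.

\begin{example}\label{kur}
Let $d=1$ and $K(x)=-\kappa\sin x$ with $\kappa>0$. If $\delta>1$ and $\kappa\delta e^{-\delta}<1/(2e)$, uniqueness holds for all finite $T$ and all $\xi$. If $\kappa\delta e^{-\delta}>2$, $T=2\delta$ and $\xi$ is uniform, there are at least three solutions. Hence the supremum of the values of $\delta$ for which uniqueness fails on some finite horizon is $\log\kappa+\log\log\kappa+O(1)$ as $\kappa\to\infty$.
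\end{example}

\begin{pf}
Here $S(\theta)=\kappa e^{-\theta}$, and the first condition is (H.5) with $c=1-1/\delta$.

For $y\in[-1,1]$, let $X^y$ start from the uniform law, with drift $-\kappa ye^{-t}\sin x$ on $[0,\delta)$ and no drift afterwards. Put $\phi(y)=\E[\cos X^y(\delta)]$. The laws of $X^y$ are even, and $\E[\cos X^y(t+\delta)]=e^{-t}\phi(y)$. So $X^y$ solves (\ref{conv}) if $\phi(y)=y$. The function $\phi$ is continuous, $\phi(0)=0$ and $|\phi|<1$. By It\^o's formula,
\[
\phi(y)=\kappa ye^{-\delta}\int_0^\delta\E[\sin^2X^y(t)]dt=\tfrac12\kappa\delta e^{-\delta}y\,(1+o(1)),\quad y\to0.
\]
If $\kappa\delta e^{-\delta}>2$, there are therefore a positive and a negative fixed point besides $0$.
\end{pf}

\subsection{Incompressible interactions on an infinite horizon}

When $\dv K=0$, dissipation at large times takes over the role of the final period.

\begin{theorem}\label{incomp}
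Let $\dv K=0$. For every $\delta>0$ and every $\xi$, equation (\ref{conv}) with $T=\infty$ has a solution whose density converges to $1$ exponentially fast in every $C^k$.
\end{theorem}

\begin{pf}
Take a solution with a finite horizon $T$. Its drift is smooth and divergence free, so
\[
\tfrac{d}{dt}\|\rho_t-1\|_{L^2}^2=-2\|\nabla\rho_t\|_{L^2}^2,\quad t>0.
\]
We follow Nash \cite{Nash}. For $g$ of mean zero we have $\|g\|_{L^2}^{2+4/d}\leq C\|\nabla g\|_{L^2}^2\|g\|_{L^1}^{4/d}$, and $\|\rho_t-1\|_{L^1}\leq2$. Using this on $(0,1]$ and Poincar\'e's inequality afterwards, we get
\[
\|\rho_t-1\|_{L^2}\leq C_de^{-t},\quad t\geq1,
\]
where $C_d$ depends only on $d$.

Take $c=1/2$, choose $s_0\geq1$ with $C_de^{-s_0}S(\delta/4)\leq1/4$, and let $T\geq s_0+\delta$. Suppose that $s\geq s_0$ and $A(s)\leq1/4$; this is true for $s=T-\delta$. Since $\dv\beta=0$, Lemma \ref{four} applies to $\rho-1$ with $f=0$ and gives $[\rho-1]_s\leq C_de^{-s_0}$. As $K*1=0$, we deduce that
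\[
A(\max\{s-\delta/2,s_0\})\leq C_de^{-s_0}S(\delta/4)\leq1/4.
\]
By induction $A(s_0)\leq1/4$, and hence
\begin{equation}
|\hat\rho_t(q)|\leq e^{-|q|(t-s_0)/2},\quad s_0\leq t\leq T. \label{late}
\end{equation}
So the drift is bounded in every $C^k$ on $[s_0,T]$, independently of $T$.

If the drift has such bounds on $[s,T]$, Lemma \ref{lin}(i) bounds the laws on $[s+\delta/2,T]$. The drift then has such bounds on $[(s-\delta/2)^+,T]$. We reach time $0$ in a number of steps that does not depend on $T$. Remark \ref{limit} and (\ref{late}) complete the proof.
\end{pf}

In dimension two, the theorem covers the velocity fields $\nabla^\perp(-\Delta)^a\rho$ for all $a\in\R$. The value $a=-1$ corresponds to the Navier-Stokes vorticity equation.

\section{Solvability and mean-field limit of the particle system}

Let $T<\infty$, and let $B^1,\dots,B^N$ be independent $(\F_t)$-Brownian motions. We consider
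\begin{equation}
\left\{
\begin{array}{l}
dX^i(t)=\on(K*\nu_t)(X^i(t))dt+\sqrt2\,dB^i(t),\quad1\leq i\leq N,\\[3pt]
\nu_t=\E[\mu^N_{t+\delta}\,|\,\F_t],\qquad\mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j(t)},
\end{array}
\right.\label{sys}
\end{equation}
with a given $\F_0$-measurable initial configuration. A solution is a continuous adapted process $X=(X^1,\dots,X^N)$ for which (\ref{sys}) holds with a progressively measurable version of $\nu$ having a smooth density $dt\,dP$-a.e. The kernel is neither truncated nor mollified.

\subsection{Existence and uniqueness}

We say that a function $f$ on $(\T)^N$ has \emph{frequency} $p$ if
\[
f(x_1+z,\dots,x_N+z)=e^{-ip\cdot z}f(x_1,\dots,x_N),\quad z\in\T.
\]
An example is $e_p(x)=\frac1N\sum_je^{-ip\cdot x_j}$, for which $e_p(X(t))=\hat\mu^N_t(p)$. Let $\mathcal{V}$ be the set of bounded Borel drifts $v(t,x)\in(\R^d)^N$ of frequency $0$.

By Veretennikov's theorem \cite{V}, an SDE with bounded Borel drift and constant invertible diffusion matrix has a pathwise unique strong solution. We denote by $P^v_{s,t}$ the transition operators of $dX=v(t,X)dt+\sqrt2\,dB$, where $B=(B^1,\dots,B^N)$. For $v\in\mathcal{V}$ they preserve frequencies.

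\begin{theorem}\label{part}
For every $K$, $N$, $0<\delta\leq T<\infty$ and every initial configuration, the system (\ref{sys}) has a unique solution. Its drift is $v(t,X(t))$, where $v\in\mathcal{V}$ satisfies
\begin{equation}
v^i(t,x)=\on\sum_p\hat K(p)e^{ip\cdot x_i}P^v_{t,t+\delta}e_p(x). \label{feed}
\end{equation}
\end{theorem}

\begin{pf}
We need two estimates. The first is
\begin{equation}
|P^v_{s,t}e_p|\leq e^{-|p|_2^2(t-s)/N},\quad v\in\mathcal{V}. \label{centre}
\end{equation}
To prove it, start the SDE from a point at time $s$, measure the Brownian motions from that time, and put $\bar B=\frac1N\sum_jB^j$. The differences $X^j-X^1$, $j\geq2$, solve a closed SDE with the nondegenerate noise $\sqrt2(B^j-B^1)_{j\geq2}$. So they are functions of this noise, and so is the drift $v(t,X(t))$. Hence $X^j-\sqrt2\bar B$ is a function of $(B^i-\bar B)_i$, which is independent of $\bar B$. Taking the expectation in $\bar B$ gives (\ref{centre}).

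For the second estimate, let $dX=u_r\,dr+\sqrt2\,dB$ on $[t,t_0]$. Suppose that $|u_r-v(r,X(r))|\leq\varepsilon(r)$, with $\varepsilon$ deterministic and bounded. Let $Z$ be the Girsanov density that changes the drift $u$ into $v$ on $[t,t_0]$. Then $\E[(Z-1)^2|\F_t]\leq\exp(\frac12\int_t^{t_0}\varepsilon^2)-1$. So for bounded $f$,
\begin{equation}
\big|\E[f(X(t_0))|\F_t]-P^v_{t,t_0}f(X(t))\big|^2\leq C\|f\|_\infty^2\int_t^{t_0}\varepsilon(r)^2dr, \label{gir}
\end{equation}
where $C$ depends only on $T$ and $\sup\varepsilon$.

We now argue by backward induction. Suppose that $v$ has been constructed on $[t_0,T]$ and satisfies (\ref{feed}) there, and that every solution has the drift $v(t,X(t))$ on $[t_0,T]$. This holds for $t_0=T-\delta$, with $v=0$. For $t\in J=[(t_0-\delta/2)^+,t_0)$, the functions $f_{t,p}=P^v_{t_0,t+\delta}e_p$ are already known. By (\ref{centre}), $\|f_{t,p}\|_\infty\leq e^{-|p|_2^2\delta/(2N)}$. On $J$, equation (\ref{feed}) reads $v=\Phi(v)$, where
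\[
\Phi(v)^i(t,x)=\sum_p\hat K(p)e^{ip\cdot x_i}P^v_{t,t_0}f_{t,p}(x).
\]
The map $\Phi$ preserves $\mathcal{V}$. Its values are uniformly bounded, because $\sum_p|\hat K(p)|e^{-|p|_2^2\delta/(2N)}<\infty$. For $v,v'$ obeying this bound, (\ref{gir}) gives
\[
\sup_{[t,t_0)\times(\T)^N}|\Phi(v)-\Phi(v')|^2\leq C\int_t^{t_0}\sup_{[r,t_0)\times(\T)^N}|v-v'|^2\,dr.
\]
So the Picard iterates started from $0$ converge uniformly on $J$ to a fixed point $v$.

Let $X$ be any solution of (\ref{sys}), with drift $u$. By the induction hypothesis,
\[
\hat\nu_t(p)=\E[f_{t,p}(X(t_0))|\F_t],\quad t\in J.
\]
Hence $u$ is bounded on $J$. Let $\varepsilon(t)$ be the essential supremum of $|u_r-v(r,X(r))|$ over $[t,t_0)\times\Omega$. By (\ref{gir}), $\varepsilon(t)^2\leq C\int_t^{t_0}\varepsilon(r)^2dr$, so $\varepsilon=0$. This completes the induction and proves uniqueness.

Conversely, the solution of the SDE with drift $v$ has $\hat\nu_t(p)=P^v_{t,t+\delta}e_p(X(t))$. By (\ref{centre}), $\nu_t$ is smooth, and by (\ref{feed}), the system (\ref{sys}) holds.
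\end{pf}

\subsection{Estimates uniform in the number of particles}

The bound (\ref{centre}) degenerates as $N\to\infty$. Under (H.5) we can replace it by one that does not. Choose $\gamma\in(0,1)$ so small that
\[
\bar A:=\sum_p|\hat K(p)|(1+\gamma|p|)^2e^{-c|p|\delta}<1-c.
\]
For $\bk=(k_1,\dots,k_N)\in(\mathbb{Z}^d)^N$, let $n(\bk)$ be the number of nonzero $k_j$. The weights
\[
\omega_0=1\ \leq\ \omega_1=1+\gamma n(\bk)\ \leq\ \omega_2=1+\gamma|\bk|
\]
are submultiplicative. For continuous $f$ on $(\T)^N$ and $j=0,1,2$, put
\[
\|f\|_{(j)}=\sum_{\bk}\omega_j(\bk)|\hat f(\bk)|,\qquad\|\nabla f\|_{(j)}=\sum_{\bk}|\bk|\,\omega_j(\bk)|\hat f(\bk)|.
\]
Each $\|\cdot\|_{(j)}$ is an algebra norm, and $\|\nabla f\|_{(j)}$ is the sum of the norms of the $Nd$ partial derivatives of $f$.

\begin{lemma}\label{wiener}
Assume (H.5), and let $v$ be given by Theorem \ref{part}. If $f$ has frequency $p$ and $\|f\|_{(j)}<\infty$, then $u_s=P^v_{s,t}f$ satisfies
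\begin{equation}
e^{c|p|(t-s)}\|u_s\|_{(j)}+(1-c-\bar A)\int_s^te^{c|p|(t-r)}\|\nabla u_r\|_{(j)}dr\leq\|f\|_{(j)}. \label{W}
\end{equation}
\end{lemma}

\begin{pf}
We first prove (\ref{W}) for any $v\in\mathcal{V}$ whose scalar components all have $\|\cdot\|_{(2)}$-norm at most $\bar A$ at every time. For such a drift, $\|v\cdot\nabla u\|_{(j)}\leq\bar A\|\nabla u\|_{(j)}$. Consider the backward Kolmogorov equation in the form
\[
\hat u_s(\bk)=e^{-|\bk|_2^2(t-s)}\hat f(\bk)+\int_s^te^{-|\bk|_2^2(r-s)}\widehat{(v\cdot\nabla u)}_r(\bk)dr.
\]
For $\bk\neq0$ we have $\int_0^\infty|\bk|e^{-|\bk|_2^2r}dr\leq1$. So the right-hand side is a contraction of ratio $\bar A$ on the nonzero modes, for the norm $\int_0^t\|\nabla u_s\|_{(j)}ds$. The zero mode is then obtained by integration. The resulting solution $u$ has frequency $p$. Its Fourier series converges uniformly, and those of $\nabla u$ and $v\cdot\nabla u$ converge in $L^1(0,t;L^\infty)$. Applying It\^o's formula to the partial sums and passing to the limit, we find $u_s=P^v_{s,t}f$.

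Each Fourier coefficient satisfies
\[
-\tfrac{d}{ds}|\hat u_s(\bk)|\leq-|\bk||\hat u_s(\bk)|+|\widehat{(v\cdot\nabla u)}_s(\bk)|.
\]
Moreover $\hat u_s(\bk)=0$ unless $k_1+\dots+k_N=-p$, and then $|\bk|\geq|p|$. Thus $|p|\|u_s\|_{(j)}\leq\|\nabla u_s\|_{(j)}$. Multiplying the differential inequality by $\omega_j(\bk)e^{c|p|(t-s)}$, integrating in time and summing over $\bk$, we obtain (\ref{W}).

It remains to check the bound $\bar A$ for the drift of Theorem \ref{part}. If a drift obeys this bound, then (\ref{W}) gives
\begin{equation}
\|P^v_{t,t+\delta}e_p\|_{(2)}\leq(1+\gamma|p|)e^{-c|p|\delta},\qquad\|P^v_{t,t+\delta}e_p\|_{(1)}\leq2e^{-c|p|\delta}. \label{fore}
\end{equation}
Since $\|e^{ip\cdot x_i}\|_{(2)}=1+\gamma|p|$, the right-hand side of (\ref{feed}) obeys the bound too. So all the Picard iterates in the proof of Theorem \ref{part} obey it, interval after interval, and by Fatou's lemma so do their limits.
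\end{pf}

\subsection{Propagation of chaos}

\begin{theorem}\label{chaos}
Assume (H.5), and let $X^1(0),\dots,X^N(0)$ be independent. Let $\rho$ be the flow of laws of the solution of (\ref{conv}) with initial law $\E[\mu_0^N]$. There is $C$, depending only on $d$, $K$, $\delta$ and $c$, such that for all $N$, all $t\leq T<\infty$ and all $q\in\mathbb{Z}^d$,
\[
|\E[\hat\mu^N_t(q)]-\hat\rho_t(q)|\leq\frac CNe^{-c|q|t},\qquad\E\big[\|\mu^N_t-\rho_t\|_{H^{-d-1}}^2\big]\leq\frac CN.
\]
For $t<T-\delta$ we also have $\E\big[\|K*\nu_t-K*\rho_{t+\delta}\|_\infty^2\big]\leq C/N$.
\end{theorem}

\begin{pf}
Let $f,g$ be symmetric functions of the $N$ positions, of frequencies $p,p'$, with finite $\|\cdot\|_{(2)}$-norms. Write $\Cov(Y,Y')=\E[YY']-\E[Y]\E[Y']$. We claim that
\begin{equation}
|\Cov(f(X(t)),g(X(t)))|\leq\frac CN\|f\|_{(2)}\|g\|_{(1)}e^{-c|p+p'|t}. \label{cov}
\end{equation}
Put $u_s=P^v_{s,t}f$ and $u'_s=P^v_{s,t}g$. These functions are symmetric, because the construction of $v$ commutes with permutations. By (\ref{W}) with $j=2$, their gradients are bounded. It\^o's formula, justified as in Lemma \ref{wiener}, gives
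\[
\Cov(f(X(t)),g(X(t)))=\Cov(u_0(X(0)),u_0'(X(0)))+2\int_0^t\E[(\nabla u_s\cdot\nabla u_s')(X(s))]ds.
\]

By symmetry, the oscillation of $u_0$ in the variable $x_j$ is at most
\[
2\sum_{\bk:\,k_j\neq0}|\hat u_0(\bk)|=\frac2N\sum_{\bk}n(\bk)|\hat u_0(\bk)|\leq\frac{2}{\gamma N}\|u_0\|_{(1)},
\]
and the same holds for $u_0'$. By the Efron-Stein and Cauchy-Schwarz inequalities and (\ref{W}), the initial covariance is at most
\[
CN^{-1}\|f\|_{(1)}\|g\|_{(1)}e^{-c(|p|+|p'|)t}
\]
in modulus.

Again by symmetry, each partial derivative of $u_s$ has $\|\cdot\|_{(0)}$-norm at most $N^{-1}\|\nabla u_s\|_{(0)}\leq(\gamma N)^{-1}\|u_s\|_{(2)}$. Hence
\[
\|\nabla u_s\cdot\nabla u'_s\|_{(0)}\leq\frac{1}{\gamma N}\|f\|_{(2)}e^{-c|p|(t-s)}\|\nabla u'_s\|_{(0)}.
\]
The function $\nabla u_s\cdot\nabla u_s'$ has frequency $p+p'$. By (\ref{W}) on $[0,s]$, its expectation at time $s$ is bounded by $e^{-c|p+p'|s}$ times this norm. Since $|p+p'|\leq|p|+|p'|$, the integral term is at most
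\[
\frac{2}{\gamma N}\|f\|_{(2)}e^{-c|p+p'|t}\int_0^te^{c|p'|(t-s)}\|\nabla u'_s\|_{(0)}ds\leq\frac CN\|f\|_{(2)}\|g\|_{(0)}e^{-c|p+p'|t}.
\]
This proves (\ref{cov}).

Let $m_t=\E[\mu^N_t]$. By (\ref{W}), $[m]_0\leq1$. We have $\E[\nu_t]=m_{t+\delta}$. By It\^o's formula, $m$ therefore solves (\ref{pert}) with the source given by
\[
\hat f_t(q)=\on\sum_p\hat K(p)\Cov\big(P^v_{t,t+\delta}e_p(X(t)),\,e_{q-p}(X(t))\big).
\]
By (\ref{cov}), (\ref{fore}) and $\|e_{q-p}\|_{(1)}\leq2$, this source satisfies $[f]_0\leq C/N$. Now (\ref{stab}) gives $[m-\rho]_0\leq C/N$, which is the first estimate.

Finally, apply (\ref{cov}) to $e_q$ and its conjugate, and then to $P^v_{t,t+\delta}e_p$ and its conjugate. Together with the first estimate, this gives
\[
\E[|\hat\mu^N_t(q)-\hat\rho_t(q)|^2]\leq\frac{C(1+|q|)}N,\qquad\E[|\hat\nu_t(p)-\hat\rho_{t+\delta}(p)|^2]\leq\frac{C(1+|p|)}Ne^{-2c|p|\delta}.
\]
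Summing the first bound against $(1+|q|_2^2)^{-d-1}$ gives the estimate in $H^{-d-1}$. The estimate for the drift follows from the second bound and Minkowski's inequality.
\end{pf}

The mean square rate $1/N$ is that of independent samples, so it cannot be improved, even for $K=0$.

\section{Appendix}

We prove Lemma \ref{lin}. With $a=\frac12\sigma\sigma^\top$, the linear equation has the divergence form
\[
\partial_tg=\dv\big(a\nabla g+(\dv a-b)g\big).
\]
For every $k\in\mathbb{Z}$, G\aa rding's inequality holds uniformly in $\alpha\in\K$:
\[
\langle(L^\alpha)^*g,g\rangle_{H^k}\leq-c_k\|g\|_{H^{k+1}}^2+C_k\|g\|_{H^k}^2,\qquad c_k>0.
\]
So the equation is well posed in every $H^k$. The laws of the diffusion form a solution that is bounded in $H^{-d}$, so they evolve by $U(t,s)$. For $s\leq r\leq t\leq s+3$, the energy estimate gives
\[
\|g_t\|_{H^{k}}\leq C\|g_r\|_{H^{k}},\qquad\int_s^t\|g_r\|_{H^{k+1}}^2dr\leq C\|g_s\|_{H^k}^2.
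\]
Using the first inequality with $k+1$ in place of $k$, we deduce that $(t-s)\|g_t\|_{H^{k+1}}^2\leq C\|g_s\|_{H^k}^2$. Dividing $[s,t]$ into $k-l$ equal parts when $k>l$, we obtain
\begin{equation}
\|U(t,s)g\|_{H^k}\leq C_{k,l}(t-s)^{-(k-l)/2}\|g\|_{H^l},\quad0<t-s\leq3,\ k\geq l. \label{smooth}
\end{equation}

We also use Aronson's theorem \cite{Aronson}. For a uniformly parabolic equation in divergence form on $\R^d$ with bounded measurable coefficients, the fundamental solution is at least
\[
C^{-1}(t-s)^{-d/2}\exp\big(-C|x-y|_2^2/(t-s)\big)
\]
on bounded time intervals. The constant $C$ depends only on $d$, the length of the interval, the ellipticity constant and the bounds on the coefficients. Applied to the periodic lift, this gives $U(t,t-h)\mu\geq c(\K,h)>0$ for every probability measure $\mu$.

To prove (i), we may assume that $h\leq1$. Write $U(t,s)\mu=U(t,t-h)\mu'$, where $\mu'=U(t-h,s)\mu$ is a probability measure. The lower bound and (\ref{smooth}) with $l=-d$ give the result.

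For $t-s\leq3$, statement (ii) follows from (\ref{smooth}). By the lower bound with $h=1$, the operator $U(r+1,r)$ contracts the $L^1$-norm of functions of mean zero by a fixed factor smaller than one. For $t-s>3$, use (\ref{smooth}) on the first unit interval to pass from $H^l$ to $L^1$. Then use the contraction on $[s+1,t-1]$, and (\ref{smooth}) on the last unit interval to pass from $L^1$ to $H^k$. This proves (ii).\hfill$\square$

\end{document}
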